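\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator*{\subject}{subject\ to}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Short Proof of Global Convergence for a Distributed Primal-Dual Inexact Interior-Point Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the global convergence theorem for the distributed inexact interior-point method of Annergren, Khoshfetrat Pakazad, Hansson and Wahlberg. Every step size test of the method is a concave inequality in the residual of the optimality conditions, and the residual at which the Newton step aims passes every test with a margin. A single estimate therefore replaces the separate analyses of the tests, and no Lipschitz condition on the Jacobian is needed. We take the hypotheses in the form in which the original proof uses them. An example with exact Newton directions shows that the literal wording of the original nonsingularity assumption is too weak.
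\end{abstract}

\section{Introduction}
Consider $N$ agents that cooperate to solve the convex problem
\begin{subequations}\label{eq:problem}
\begin{align}
\minimize_{w^1,\dots,w^N,\,x}\quad & f_1(w^1)+\dots+f_N(w^N),\\
\subject\quad & G^i(w^i)\preceq 0,\quad A^iw^i=b^i,\quad w^i=x_{J_i},\quad i=1,\dots,N,
\end{align}
\end{subequations}
where $w^i$ is the copy, held by agent $i$, of the entries of $x\in\mathbb R^n$ with indices in $J_i$. In \cite{ann} the authors solve \eqref{eq:problem} with a primal-dual interior-point method. Its directions are computed inexactly by the alternating direction method of multipliers (ADMM), and its step sizes are determined by local tests. Their main result, Theorem~6 in \cite{ann}, states that the residual of the Karush-Kuhn-Tucker (KKT) conditions tends to zero. Related distributed interior-point methods are developed in \cite{pak13,pak15}.

The step size tests go back to \cite{bak}, where two centrality conditions are combined with backtracking on the norm of the residual. The assumptions of that paper are weakened in \cite{dur}, and its method is carried over to manifolds in \cite{lai}. In \cite{bel} the author allows inexact directions and draws on the theory of inexact Newton methods in \cite{eis}. These last two papers are the closest earlier work, and the proof in \cite{ann} is adapted from them. That proof consists of five theorems and a lemma. It expands each centrality condition to second order in the step size, analyzes the backtracking separately, and quotes a convergence theorem from \cite{eis}. We know of no later simplification of it.

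Our proof looks at the tests in the space of residuals, where they are concave and can be treated all at once. Working with a convex set of residuals is an idea from potential reduction methods for constrained equations \cite{wan,mon}. We also borrow two standard arguments, both of which are written out in full. One shows that a nonsingular limit point captures the iterates \cite{eis}. The other derives a contradiction from the rejected trial steps of a backtracking line search, see e.g.\ \cite{ber}.

\subsection*{Contribution}
We prove the convergence theorem from one lemma and one limit argument, without quoting any convergence result. The proof
\begin{itemize}
\item uses no second-order expansions and no explicit step size bounds.
\item does not need the Lipschitz assumption B4 of \cite{ann}.
\item shows that the perturbation parameter cannot vanish prematurely through a single agent, a possibility that is not addressed in \cite{ann}.
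\end{itemize}
In two places the proof in \cite{ann} uses more than the wording of that paper provides. It takes the common step size to pass the tests of all agents, and it takes the Jacobian to be nonsingular at a limit point that is not a solution. We adopt both as explicit hypotheses, S1 and B3 below. We do not claim the theorem under the literal wording, under which it fails even for exact Newton directions.

\subsection*{Outline}
Sections \ref{sec:kkt} and \ref{sec:method} describe the residuals, the method and the assumptions. The proof is in Section~\ref{sec:proof}. Section~\ref{sec:wording}, which the proof does not use, compares S1 and B3 with the wording of \cite{ann}, and Section~\ref{sec:concl} concludes. Appendix~\ref{app:admm} translates the ADMM stopping rule into a residual bound, and Appendix~\ref{app:example} contains the counterexample.

\subsection*{Notation}
Norms are Euclidean, $\hat e$ is a vector of ones, and $\preceq$ and $\succ$ hold componentwise. A list of vectors in parentheses is their concatenation. We put $W=(w^1,\dots,w^N)$ and define the matrix $\bar E$ by $\bar Ex=(x_{J_1},\dots,x_{J_N})$. The superscript $(l)$ marks the iteration, and it is dropped when only one iteration is being discussed.

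\section{Optimality Conditions for Loosely Coupled Problems}\label{sec:kkt}
The functions $f_i$ and the $m_i\geq1$ components of $G^i$ are convex and continuously differentiable, and $m=\sum_i m_i$. Introduce slack variables $s^i$ and multipliers $\lambda^i$, $v^i$, $v_c^i$ for the three kinds of constraints, and let $z=(W,x,s,\lambda,v,v_c)$. The residuals of agent $i$ are
\begin{equation*}
R^i(z)=\begin{bmatrix}
\nabla f_i(w^i)+DG^i(w^i)^T\lambda^i+(A^i)^Tv^i+v_c^i\\
G^i(w^i)+s^i\\ A^iw^i-b^i\\ w^i-x_{J_i}
\end{bmatrix},\qquad
H^i(z)=\begin{bmatrix}R^i(z)\\ s^i_1\lambda^i_1\\ \vdots\\ s^i_{m_i}\lambda^i_{m_i}\end{bmatrix}.
\end{equation*}
With $H=(H^1,\dots,H^N,-\bar E^Tv_c)$, the KKT conditions are the square system $H(z)=0$ together with $(s,\lambda)\succeq0$. The method keeps the last block of $H$ at zero, so that $\|H\|^2=\sum_i\|H^i\|^2$ at the iterates. We write $g_i=(s^i)^T\lambda^i$ for the local gap and $g_{\min}=\min_i g_i$.

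\section{The Distributed Primal-Dual Inexact Interior-Point Method}\label{sec:method}
We recall Algorithm~6 of \cite{ann}, with the rules of Section~6.1 there. It starts from a point with $(s^{(0)},\lambda^{(0)})\succ0$, $\bar E^Tv_c^{(0)}=0$ and $R^i(z^{(0)})\neq0$ for all $i$, and it sets
\begin{equation*}
\tau_1^i=\frac{\min_j s_j^{i,(0)}\lambda_j^{i,(0)}}{g_i^{(0)}/m_i}\in(0,1],\qquad
\tau_2^i=\frac{g_i^{(0)}}{\|R^i(z^{(0)})\|}.
\end{equation*}
It uses constants $\beta,\theta,\epsilon_\sigma,\eta_{\max}\in(0,1)$ and numbers $\gamma^{i,(l)}\in[1/2,1)$ that are nonincreasing in $l$. The update is $z^{(l+1)}=z^{(l)}+\alpha^{(l)}\Delta z^{(l)}$.

\subsection{Perturbation Parameter and Primal-Dual Directions}
In each iteration agent $i$ picks $\hat\eta^i\geq0$ and $\sigma^i$ with
\begin{equation}\label{eq:param}
\sigma^i>\tau_2^i\gamma^i\hat\eta^i\,g_i/g_{\min}+\epsilon_\sigma,\qquad \sigma^i+\hat\eta^i<\eta_{\max}.
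\end{equation}
The common values $\sigma=\max_i\sigma^i$ and $\hat\eta=\min_i\hat\eta^i$ then satisfy \eqref{eq:param} for every $i$. Put $\bar\eta=\sigma+\hat\eta$ and $\mu=\sigma g_{\min}/m$. ADMM is run on the perturbed Newton equations, and when it stops we have $\bar E^T(v_c+\Delta v_c)=0$ and
\begin{equation}\label{eq:dir}
H^i(z)+(H^i)'(z)\Delta z=q^i:=(\hat r^i,\mu\hat e),\qquad \|\hat r^i\|\leq\hat\eta\,g_i/m,
\end{equation}
for all $i$, see Appendix~\ref{app:admm}. We use nothing else about the direction. The vector $q^i$ is the residual at which the step aims. Since $g_i\leq\sqrt{m_i}\,\|H^i(z)\|$, it satisfies
\begin{equation}\label{eq:q}
\mu\leq\|q^i\|\leq(\hat\eta+\sigma\sqrt{m_i})\,g_i/m\leq\bar\eta\,\|H^i(z)\|.
\end{equation}

\subsection{Step Size Computations}
For a trial step $t\in[0,1]$, write $H^i(z+t\Delta z)=(r,c)$ with $c\in\mathbb R^{m_i}$. Agent $i$ has three tests,
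\begin{align}
\min_j c_j-\tau_1^i\gamma^i\,\hat e^Tc/m_i&\geq0,\tag{T1}\\
\hat e^Tc-\tau_2^i\gamma^i\|r\|&\geq0,\tag{T2}\\
\bigl(1-\beta(1-\bar\eta)t\bigr)\|H^i(z)\|-\|(r,c)\|&\geq0.\tag{T3}
\end{align}
It finds the largest $\bar\alpha^i\leq1$ such that T1 and T2 hold on $[0,\bar\alpha^i]$, and it proposes the first of $\bar\alpha^i,\theta\bar\alpha^i,\theta^2\bar\alpha^i,\dots$ that passes T3. The step size $\alpha$ is the smallest proposal. Call $t$ \emph{acceptable} if it passes all tests of all agents. We use two properties of $\alpha$:
\begin{enumerate}
\item[S1] $\alpha$ is acceptable.
\item[S2] If $\alpha<\theta$, then some $t\in(0,\alpha/\theta]$ is not acceptable.
\end{enumerate}
Property S1 is treated in \cite{ann} as part of the method, and we do the same, see Section~\ref{sec:common}. For S2, consider the agent with the smallest proposal. Either it has rejected $\alpha/\theta$, or $\alpha=\bar\alpha^i$ and T1 or T2 fails at points arbitrarily close to $\alpha$.

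As in \cite{ann}, the convergence result concerns an infinite sequence of iterates. Since \eqref{eq:param} divides by $g_{\min}$, this entails $g_{\min}>0$ in every iteration, and by T1 all products $s^i_j\lambda^i_j$ are positive. For each such pair $(s,\lambda)$, the corresponding row of \eqref{eq:dir} reads
\begin{equation}\label{eq:pair}
\frac{\Delta s}{s}+\frac{\Delta\lambda}{\lambda}=\frac{\mu}{s\lambda}-1>-1.
\end{equation}
A step of size at most one therefore cannot change the signs of both factors, so $(s^{(l)},\lambda^{(l)})\succ0$ for all $l$.

\subsection{Assumptions}
Let $\Omega$ be the set of $z$ with $\bar E^Tv_c=0$ such that, for all $i$, we have $\|H^i(z)\|\leq\|H^i(z^{(0)})\|$ and $(r,c)=H^i(z)$ satisfies T1 and T2 with $\gamma^i=1/2$. This set is closed, and by S1 it contains the iterates. The assumptions are
\begin{enumerate}
\item[B1] $H$ is continuously differentiable around each point of $\Omega$.
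\item[B2] The sequence $\{z^{(l)}\}$ is bounded.
\item[B3] $H'(z)$ is nonsingular at each $z\in\Omega$ with $H(z)\neq0$.
\end{enumerate}

\section{Global Convergence}\label{sec:proof}
We first show that a trial step is rejected only if the linearization error is large. We then show that this cannot keep happening near a nonsingular point that is not a solution.

\subsection{Acceptable Steps and Break Down}
\begin{lemma}\label{lem:accept}
There is a constant $\kappa>0$, independent of the iteration, such that $t\in[0,1]$ is acceptable whenever
\begin{equation}\label{eq:err}
\|H(z+t\Delta z)-H(z)-tH'(z)\Delta z\|\leq\kappa\,t\mu.
\end{equation}
\end{lemma}
\begin{proof}
Let $\phi(t,u)$, with $u=(r,c)$, be the left-hand side of any test of any agent $i$. It is concave in $(t,u)$, and it is Lipschitz in $u$ with constant $L=1+\sqrt m+\max_i\tau_2^i$.

We have $\phi(0,H^i(z))\geq0$. For T3 this is an equality. For T1 and T2 it holds initially by the choice of $\tau_1^i$ and $\tau_2^i$, and later because the previous step was acceptable and $\gamma^i$ has not increased. By \eqref{eq:param}--\eqref{eq:q},
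\begin{equation*}
\phi(1,q^i)\geq
\begin{cases}
(1-\tau_1^i\gamma^i)\mu\geq(1-\gamma^{i,(0)})\mu&\text{for T1},\\
(\sigma g_{\min}-\tau_2^i\gamma^i\hat\eta g_i)/m\geq\epsilon_\sigma g_{\min}/m\geq\epsilon_\sigma\mu&\text{for T2},\\
(1-\beta)(1-\bar\eta)\|H^i(z)\|\geq(1-\beta)(1-\eta_{\max})\mu&\text{for T3}.
\end{cases}
\end{equation*}
Thus $\phi(1,q^i)\geq a\mu$ with one constant $a>0$ for all tests, agents and iterations, and concavity gives
\begin{equation}\label{eq:concave}
\phi\bigl(t,(1-t)H^i(z)+tq^i\bigr)\geq a\,t\mu .
\end{equation}
By \eqref{eq:dir} and \eqref{eq:err}, $H^i(z+t\Delta z)$ lies within $\kappa t\mu$ of $(1-t)H^i(z)+tq^i$. Hence the test is passed if we take $\kappa=a/L$.
\end{proof}

\subsubsection*{Remark 1}
\emph{Under B1 and B3, an iteration with $g_{\min}>0$ is well defined. A direction satisfying \eqref{eq:dir} exists because $H'(z)$ is nonsingular. The left-hand side of \eqref{eq:err} is $o(t)$, so all small $t$ are acceptable, the backtracking is finite, and $\alpha>0$.}

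\subsection{Convergence Properties}
The first paragraph of the next proof is the capture argument of \cite{eis}.

\begin{theorem}\label{thm:limit}
Assume B1, and let $z_*$ be a limit point of $\{z^{(l)}\}$ at which $H'$ is nonsingular. Then $z^{(l)}\to z_*$ and $H(z_*)=0$.
\end{theorem}
\begin{proof}
Put $h_l=\|H(z^{(l)})\|$ and $\omega=\beta(1-\eta_{\max})$. Since $\alpha^{(l)}$ passes T3 for all agents,
\begin{equation}\label{eq:descent}
\omega\,\alpha^{(l)}h_l\leq h_l-h_{l+1},
\end{equation}
so $h_l$ decreases to $h_*=\|H(z_*)\|$. Choose $\delta,K>0$ such that $\|H'(z)^{-1}\|\leq K$ for $\|z-z_*\|<\delta$. For iterates in this ball, \eqref{eq:dir} and \eqref{eq:q} give $\|\Delta z^{(l)}\|\leq2Kh_l$. By \eqref{eq:descent}, the quantity
\begin{equation*}
V_l=\|z^{(l)}-z_*\|+\frac{2K}{\omega}(h_l-h_*)
\end{equation*}
therefore satisfies $V_{l+1}\leq V_l$ whenever $V_l<\delta$. A subsequence of $V_l$ tends to zero, and hence the whole sequence does. Thus $z^{(l)}\to z_*$, and the directions are bounded.

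Suppose that $h_*>0$. Then $\sum_l\alpha^{(l)}<\infty$ by \eqref{eq:descent}. Fix a pair $(s,\lambda)=(s^i_j,\lambda^i_j)$. The gradient of $s\lambda$ at $z_*$ is a row of $H'(z_*)$, so one of $s_*$ and $\lambda_*$ is positive, say $\lambda_*$; the other case is symmetric. Then $\Delta\lambda^{(l)}/\lambda^{(l)}$ is bounded, and \eqref{eq:pair} gives $s^{(l+1)}\geq(1-M\alpha^{(l)})s^{(l)}$ for some constant $M$. As all $s^{(l)}$ are positive and the step sizes are summable, $s_*>0$ as well. This holds for every pair, so $\mu^{(l)}\geq\epsilon_\sigma g^{(l)}_{\min}/m$ is bounded away from zero.

Since $\alpha^{(l)}\to0$, S2 provides for all large $l$ an unacceptable $t_l>0$, with $t_l\to0$. The segments from $z^{(l)}$ to $z^{(l)}+t_l\Delta z^{(l)}$ have length $O(t_l)$ and shrink to $z_*$, where $H'$ is continuous. The left-hand side of \eqref{eq:err} at $t=t_l$ is therefore $o(t_l)$. By Lemma~\ref{lem:accept}, $t_l$ is acceptable for large $l$, which is a contradiction.
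\end{proof}

The global convergence theorem follows at once. The statement below contains the conclusions of both Theorem~4 and Theorem~6 in \cite{ann}.

\begin{theorem}\label{thm:global}
Assume B1--B3. Then $\|H(z^{(l)})\|\to0$, and every limit point of $\{z^{(l)}\}$ is a primal-dual solution of \eqref{eq:problem}. If $H'$ is nonsingular at one of the limit points, then the whole sequence converges to it.
\end{theorem}
\begin{proof}
Limit points exist by B2, and they lie in $\Omega$. If one of them had $H(z_*)\neq0$, then B3 and Theorem~\ref{thm:limit} would give $H(z_*)=0$. So $H$ vanishes at every limit point, and the decreasing sequence $\|H(z^{(l)})\|$ tends to zero. Since $(s_*,\lambda_*)\succeq0$, the limit points satisfy the KKT conditions, which are sufficient by convexity. The last claim is part of Theorem~\ref{thm:limit}.
\end{proof}

\section{Relation to the Original Hypotheses}\label{sec:wording}
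\subsection{The Common Step Size}\label{sec:common}
The smallest proposal always passes T1 and T2 for every agent, but the steps that pass T3 need not form an interval. In \cite{ann}, T3 at the common step size is the first inequality in the proof of Theorem~5, and it is also what keeps the iterates in $\Omega$. Neither that proof nor ours covers a run in which S1 fails. One can always enforce S1 by continuing to backtrack from the smallest proposal until all agents pass T3. This terminates by Remark~1, and it preserves S2.

If the $f_i$ and $G^i$ are polynomials of degree at most two, as in the experiments of \cite{ann}, then S1 is automatic. Indeed, the curve $P(t)=(t,H^i(z+t\Delta z))$ is then quadratic, with linear part $\ell(t)=(t,(1-t)H^i(z)+tq^i)$. For $\nu\in[0,1]$ we have the convex combination
\begin{equation*}
P(\nu t)=\nu^2P(t)+\nu(1-\nu)\ell(t)+(1-\nu)\ell(0).
\end{equation*}
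By \eqref{eq:concave} and concavity, a test that is passed at $t$ is also passed at $\nu t$.

\subsection{The Nonsingularity Assumption}
In \cite{ann} nonsingularity is assumed on a product of sets, the $i$th of which requires $\|H^i\|\geq\epsilon/N$ with $\epsilon>0$. Taken literally, this gives only
\begin{enumerate}
\item[B3$'$] $H'(z)$ is nonsingular at each $z\in\Omega$ with $H^i(z)\neq0$ for \emph{all} $i$.
\end{enumerate}
For $N=1$ this is B3. For $N>1$, the proof of Theorem~6 in \cite{ann} invokes Theorem~4 there, and hence nonsingularity, at a limit point of which it is known only that $H(z_*)\neq0$. That is the use we make of B3. Appendix~\ref{app:example} shows that B3$'$ cannot take its place. The next result states what B3$'$ does give, and shows that one more local test makes it sufficient. Tests of this kind are known from infeasible interior-point methods \cite{wri,zha}.

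\begin{corollary}
Assume B1, B2 and B3$'$. Then $H^i(z^{(l)})\to0$ for at least one $i$. If each agent also imposes $\hat e^Tc-(1-t)g_i\geq0$ along with T1 and T2, then $H(z^{(l)})\to0$.
\end{corollary}
\begin{proof}
By B3$'$ and Theorem~\ref{thm:limit}, a limit point has $H^i(z_*)=0$ for some $i$. Since $\|H^i(z^{(l)})\|$ is decreasing, the first claim follows. The left-hand side of the new test is affine, vanishes at $(0,H^i(z))$ and equals $m_i\mu$ at $(1,q^i)$. Hence Lemma~\ref{lem:accept}, Theorem~\ref{thm:limit} and the first claim remain valid with it. If $H(z^{(l)})\not\to0$, then the step sizes are summable by \eqref{eq:descent}. The inequality $g_i^{(l+1)}\geq(1-\alpha^{(l)})g_i^{(l)}$ then keeps every gap away from zero, contrary to the first claim.
\end{proof}

\section{Conclusion}\label{sec:concl}
Global convergence of the distributed inexact interior-point method rests on two facts. The step size tests are concave in the residual, and the target of the Newton step passes them with a margin proportional to $\mu$. Continuous differentiability and one nonsingular limit point then force the iterates to converge to a solution. ADMM enters only through a residual bound, so the proof applies to any inner solver that delivers the same bound.

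\appendix

\section{ADMM and the Residual Bound}\label{app:admm}
We derive \eqref{eq:dir} from the stopping rule. The calculation is standard, see Section~3.3 in \cite{boyd} and Theorem~1 in \cite{ann}. The Newton equations for the slack and complementarity rows are solved exactly for $\Delta s$ and $\Delta\lambda$. The remaining equations are the optimality conditions of a quadratic program
\begin{equation*}
\minimize\ F(\Delta W)-v_c^T\bar E\Delta x\qquad\subject\ \mathcal A\Delta W+\mathcal B\Delta x=d,
\end{equation*}
whose constraints are the linearized equality and consistency constraints. Its multiplier is $\xi=(\Delta v,\Delta v_c)$, and we have $\mathcal A^T\mathcal B=-\bar E$ and $\mathcal B^T\xi=-\bar E^T\Delta v_c$. An ADMM iteration with penalty $\rho$ minimizes the augmented Lagrangian over $\Delta W$, then over $\Delta x$, and then sets $\xi^+=\xi+\rho(\mathcal A\Delta W^++\mathcal B\Delta x^+-d)$. In terms of $\xi^+$, the two minimizations say that
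\begin{equation*}
\nabla F(\Delta W^+)+\mathcal A^T\xi^+=\rho\bar E(\Delta x-\Delta x^+),\qquad \bar E^T(v_c+\Delta v_c^+)=0.
\end{equation*}
Thus $\hat r^i$ has at most three nonzero blocks, namely $\rho(\Delta x-\Delta x^+)_{J_i}$ and the violations of the two linearized constraints of agent $i$. The stopping rule of \cite{ann} bounds their squared norms by $\frac12$, $\frac14$ and $\frac14$ times $(\hat\eta g_i/m)^2$, respectively. Adding these bounds gives \eqref{eq:dir}.

\section{An Example in Which Only One Agent Converges}\label{app:example}
We construct a run that satisfies S1, S2, B1, B2, B3$'$ and the assumption B4 of \cite{ann} that each $(R^i)'$ is Lipschitz, but in which $H(z^{(l)})\not\to0$. The directions are exact, so they meet every ADMM tolerance. We do not claim that a particular finite run of ADMM returns them. The example rules out any proof from B3$'$ that uses the directions only through the residual bound, as both the proof in \cite{ann} and ours do. For other failures of Newton's method with line search, see \cite{jar,mas}.

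\subsection{Set-Up}
Let $f$ be a $C^\infty$ convex function of one variable such that $f''$ has compact support, $f'=10^{-3}$ near $14$, and
\begin{equation*}
f'(10)=-4000,\quad f'=-1\text{ on }[11,13],\quad f'=1\text{ on }[15,17],\quad f'(18)=4000.
\end{equation*}
We minimize $f(x)+y^2/2$ over scalars $x,y\geq0$. Agent 1 holds $x$, zero cost and the constraint $-x\leq0$. Agent 2 holds $(x,y)$, the whole cost and the constraint $-y\leq0$. Assumptions B1 and B4 are clear. If $H^1$ and $H^2$ are both nonzero, then T2 forces $s^i\lambda^i>0$ for $i=1,2$. The system $H'\Delta z=0$ then reduces to $(f''+\lambda^1/s^1)\Delta x=0$ and $(1+\lambda^2/s^2)\Delta y=0$, so B3$'$ holds.

Take $\gamma^i=\sigma^i=\beta=1/2$, $\theta=\eta_{\max}=3/4$, $\epsilon_\sigma=1/4$ and any $\hat\eta^i$ allowed by \eqref{eq:param}. Then T1 follows from T2. Test T3 holds if the norm drops by the factor $1-t/4$, and it fails if the norm grows.

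We start with consistent copies, $s^1=x$ and $s^2=\lambda^2=y$. These relations say that certain affine rows of $H$ vanish, so exact Newton steps preserve them. Writing $\lambda=\lambda^1$ and $v=v_c^1$, the remaining rows are
\begin{equation*}
H^1=(v-\lambda,\ x\lambda),\qquad H^2=(f'(x)-v,\ y^2).
\end{equation*}
All iterates will satisfy $f''(x)=0$, $x\lambda\leq1$ and $y^2\geq200$. Then $\mu=x\lambda/4$ and
\begin{equation*}
\lambda+\Delta\lambda=v+\Delta v=f'(x),\qquad \frac{\Delta x}{x}=\frac14-\frac{f'(x)}{\lambda},\qquad \Delta y=\frac{\mu-y^2}{2y}.
\end{equation*}
With $x(t)=x+t\Delta x$, and likewise for the other quantities, we get for $t\in[0,1]$
\begin{equation}\label{eq:ex}
\frac{x(t)}{x}+\frac{\lambda(t)}{\lambda}=2-\frac{3t}{4},\qquad
\Bigl(1-\frac t2\Bigr)^2y^2\leq y(t)^2\leq\Bigl(1-\frac t2\Bigr)y^2.
\end{equation}

\subsection{The First Iteration}
Start from $x=14$, $y=40$, $\lambda=10^{-2}$ and $v=10^{-3}-1600$. Then $\tau_2^2=1$, so in every iteration T2 for agent 2 reads
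\begin{equation}\label{eq:wall}
|f'(x(t))-v(t)|\leq2y(t)^2.
\end{equation}
On $[0,1]$, $x(t)$ increases to $16.1$. The left-hand side of \eqref{eq:wall} is at most $1+1600(1-t)$, so \eqref{eq:wall} holds by \eqref{eq:ex}. Agent 1 passes T2 because $R^1(t)=(1-t)R^1(0)$ and $x(t)\lambda(t)\geq(1-t)x\lambda$. At $t=1$ both local norms have dropped from at least $1600$ to at most $801$. Hence the full step is taken, and it leads to $x=16.1$, $v=\lambda=10^{-3}$ and $400\leq y^2\leq800$.

\subsection{The Later Iterations}
We show by induction that, for all $l\geq1$,
\begin{equation*}
x\in[11,13]\cup[15,17],\quad v=\lambda,\quad 0<x\lambda\leq0.02\cdot0.99^{\,l-1},\quad 200\leq y^2\leq800.
\end{equation*}
At such a point $\lambda\leq0.002\cdot0.99^{\,l-1}$, and $x(t)$ moves towards the other interval with $0.99/\lambda\leq|\Delta x|/x\leq1.01/\lambda$. Until it leaves $[10,18]$ we have $|x(t)/x-1|\leq7/11$. It follows that $t\leq\lambda$ and, by \eqref{eq:ex}, that $0<v(t)=\lambda(t)<2\lambda$ during this time.

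For agent 1 we have $R^1(t)=0$, and \eqref{eq:ex} gives $x(t)\lambda(t)\leq(1-3t/8)^2x\lambda$ on $[0,1]$. This agent thus passes all its tests whenever $x(t)\lambda(t)\geq0$. It does not backtrack, and its proposal is at least the time at which $x(t)$ leaves $[10,18]$.

For agent 2, \eqref{eq:wall} holds while $x(t)\in[11,17]$, and it fails when $x(t)$ is $10$ or $18$. So $x(\bar\alpha^2)$ lies in $[17,18]$ or in $[10,11]$, according to the direction of motion, and \eqref{eq:wall} is an equality there. At that point $\|H^2\|=\sqrt5\,y(\bar\alpha^2)^2>2y^2>\|H^2(z)\|$, so T3 fails. The next trial step $\alpha=\frac34\bar\alpha^2$ puts $x(\alpha)$ in $[15.5,16.75]$ or in $[11.25,12.5]$, that is, in the other interval. The relative change $\zeta=x(\alpha)/x-1$ therefore has $|\zeta|\geq2/17$, which gives $\alpha\geq\lambda/10$. Since $1-\lambda\leq\|R^2(0)\|\leq2$,
\begin{equation*}
\|R^2(\alpha)\|\leq1+2\lambda\leq\|R^2(0)\|+30\alpha\leq(1-\alpha/2)\|R^2(0)\|+31\alpha.
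\end{equation*}
Together with \eqref{eq:ex} and $\|H^2(z)\|\geq200$, this yields
\begin{equation*}
\|H^2(z+\alpha\Delta z)\|\leq(1-\alpha/2)\|H^2(z)\|+31\alpha\leq(1-\alpha/4)\|H^2(z)\|.
\end{equation*}
Hence $\alpha^{(l)}=\alpha$, and this step is acceptable.

By \eqref{eq:ex}, $0<x(\alpha)\lambda(\alpha)\leq(1-\zeta^2)x\lambda\leq0.99\,x\lambda$. Moreover $\sum_{k=1}^l\alpha^{(k)}\leq\sum_{k=1}^l\lambda^{(k)}\leq0.2$, so the new value of $y^2$ is at least $400\prod_{k=1}^l(1-\alpha^{(k)})\geq320$. This completes the induction. The iterates are bounded and $H^1(z^{(l)})\to0$, while $\|H^2(z^{(l)})\|\geq200$ for all $l$.

\end{document}
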